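\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MD}{\mathcal{M}_{\mathcal{D}}}

\title{\LARGE \bf When Does Sampling a Data-Driven Matrix Zonotope\\ Certify the True Plant? A Sharp Asymptotic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tube-based zonotopic predictive control needs a gain that stabilizes an unknown plant with $n$ states and $m$ inputs. Russo and Proutiere learn it from a Lyapunov LMI on $N$ models sampled from the data-driven matrix zonotope, and show that $\tilde O(nm)$ samples suffice to stabilize most further \emph{samples}. We ask how many are needed before every solution of the LMI stabilizes the \emph{true} plant. We assume stationary excitation, full-dimensional noise, and i.i.d.\ zero-mean generator factors for both noise and samples. We let the data length, and then $n$, tend to infinity. For controllable plants with at least two independent inputs, the answer is $\ln N\sim(\sqrt n+\sqrt m)^2/(2\kappa^2)$, where $\kappa$ is the standard deviation of the sampling factors relative to that of the noise factors. With at least four independent inputs, testing only the spectral radii of the samples is unsound for every fixed $N$. In contrast, a Lyapunov test on fresh data with $\kappa\ge1$ wrongly accepts with asymptotic probability at most $1/(N+1)$.
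\end{abstract}

\section{Introduction}
Zonotopic data-driven control encloses all models that explain a noisy experiment in a matrix zonotope $\MD$ \cite{alanwar}. The tube-based controller of Russo and Proutiere \cite{russo} combines this set with a gain $K$, whose task is to stabilize the true pair $(A_0,B_0)$. Since $\MD$ has too many vertices to enumerate, they propose to draw $N$ models from it at random. One then either solves a linear matrix inequality (LMI) on the samples, or checks that a given gain stabilizes each of them.

Both procedures come with a guarantee \cite[Lemmas 6 and 7]{russo} about a model drawn from the user's distribution. The true plant is not such a draw. It is tempting to treat it as one, because it is the point of $\MD$ whose generator factors are the actual noise. If the samples use factors with the law of that noise, then for long experiments the true plant and the samples scatter around the center of $\MD$ in the same way. This suggests that the guarantees transfer to the true plant.

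We show that they do not, and determine what replaces them. Our results concern i.i.d.\ zero-mean factors, in the limit of a long, stationary experiment (Assumptions~\ref{as:noise}--\ref{as:sample}). The main one, Theorem~\ref{th:main}, locates a sharp threshold for large $n$ at
\begin{equation}\label{eq:tau}
\ln N=\tau:=\frac{(\sqrt n+\sqrt m)^2}{2\kappa^2}.
\end{equation}
Above it, with high probability, every solution of the LMI stabilizes the true plant, provided that this plant is stabilizable. Below it, if the plant is controllable and $\rank B_0\ge2$, with high probability some solution destabilizes it, by an amount that does not vanish as more data are collected. The threshold depends neither on the entries of the plant nor on the shape of the noise zonotope. It is linear in $n+m$, although there are $n(n+m)$ unknown parameters.

The lower bound concerns the worst solution of the LMI. We also exhibit unstabilizable plants for which the LMI remains feasible, and a natural selection rule that fails on a controllable plant. We then show that the spectral-radius test can be fooled by gains chosen before the experiment, when $\rank B_0\ge4$. We end with a sound test whose sample size does not depend on the dimension.

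\section{Related work}
Randomized analysis and design \cite{tempo,vidyasagar,calafiore}, on which \cite{russo} builds, bound the probability of failure on a new sample. Designs based on samples from a posterior distribution appear in \cite{umenberger,vonrohr}. The closest to our question is \cite{umenberger}, where the authors observe that a common Lyapunov function certifies the convex hull of the samples. As far as we know, this is the only existing way to carry a sampled LMI over to the plant that produced the data. In our setting it needs $\ln N$ of order at least $n(n+m)/\kappa^2$ (see Section~\ref{sec:threshold}). We reduce this to \eqref{eq:tau} and prove that the constant is optimal.

Sampling can also be avoided, by designing for a whole confidence ball or ellipsoid \cite{dean,bisoffi}, or for a reduced set of vertices of an interval matrix \cite{alamo}. These works do not analyze the sampled LMI. Our upper bound shares with \cite{alamo} the idea that only rank-one directions matter. It also uses the classical equivalence of real and complex full-block perturbations for quadratic stability \cite{packard}, and a net argument familiar from Gaussian polytopes \cite{gluskin}.

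In statistics, the tendency of a data-dependent distribution to favor a false hypothesis is called false confidence \cite{balch}. Martin \cite{martin} shows that complements of convex sets are prone to it. Theorem~\ref{th:spectral} shows that closed-loop stability suffers from it in an extreme form, and Proposition~\ref{pr:holdout} borrows his comparison with a half-space.

\section{Problem Statement and Preliminaries}
We collect the tools that we need, and then state the problem.

\subsection{Notation and Standard Tools}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\rho$ for the spectral radius. For $P\succ0$, let $|x|_P^2=x^*Px$, with induced norm $\|\cdot\|_P$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. A standard Gaussian matrix has i.i.d.\ real $\mathcal N(0,1)$ entries, and $\chi_k$ is the norm of a standard Gaussian vector in $\R^k$. We use the following facts.

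\noindent\textbf{(F1)} If $H$ is $p\times q$ standard Gaussian and $t\ge0$, then $\Ex e^{t\|H\|}\le e^{t(\sqrt p+\sqrt q)+t^2/2}$ \cite{davidson}.

\noindent\textbf{(F2)} If $p\to\infty$, then $\|H\|/(\sqrt p+\sqrt q)\to1$ in probability, uniformly in $q$. When $q/p$ has a limit in $(0,\infty)$, this is \cite{geman}. When the limit is $0$ or $\infty$, it follows from (F1) and the norm of one column or row. The general case follows by taking subsequences.

\noindent\textbf{(F3)} Any $s\ge2$ real polynomials of degree at most $\ell$ in two variables take at most $(4e\ell s)^2$ sign patterns in $\{-,0,+\}^s$ (Warren's bound, see \cite{goldberg}).

\noindent\textbf{(F4)} Let $q_0,q_1$ be real quadratic forms, with $q_1$ positive somewhere. If $q_0<0$ at all nonzero points where $q_1\ge0$, then $q_0+\mu q_1$ is negative definite for some $\mu\ge0$ (the S-lemma \cite{polik}).

\subsection{Problem Statement}
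\noindent\textbf{Model.} We observe $T$ transitions
\[
x_t^+=A_0x_t+B_0u_t+w_t,\qquad t=0,\dots,T-1,
\]
from one or several trajectories. Let $d=n+m$ and $\Theta_0=[A_0\ B_0]$. We split vectors of length $d$ as $z=(x,u)$, and set $D=[z_0\cdots z_{T-1}]$ and $X_+=[x_0^+\cdots x_{T-1}^+]$. The noise lies in the zonotope $\mathcal Z_w=\{G\beta:\|\beta\|_\infty\le1\}$.

\begin{assumption}\label{as:noise}
$G\in\R^{n\times\gamma_w}$ has rank $n$, and $w_t=G\beta_t$. The entries of the $\beta_t$ are i.i.d.\ in $[-1,1]$, with mean zero and variance $\sigma^2>0$. Each $\beta_t$ is independent of $(z_0,\dots,z_t,\beta_0,\dots,\beta_{t-1})$.
\end{assumption}

\begin{assumption}\label{as:data}
The $z_t$ are square integrable, and $DD^\top/T$ converges in probability to a deterministic $\Gamma\succ0$.
\end{assumption}

Assumption~\ref{as:data} holds under a stabilizing feedback plus Gaussian white excitation. For an arbitrary plant, it holds for independent rollouts of fixed length with Gaussian initial states and inputs. With $\hat\Theta=X_+D^\dagger$, the matrix zonotope of \cite{alanwar,russo} is
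\[
\MD=\{\hat\Theta-G\mathcal BD^\dagger:\ \mathcal B\in[-1,1]^{\gamma_w\times T}\}.
\]
When $D$ has rank $d$, which happens with probability tending to one, the factors $\mathcal B_0=[\beta_0\cdots\beta_{T-1}]$ give $\Theta_0$.

\begin{assumption}\label{as:sample}
The samples are $\Theta_k=\hat\Theta-G\mathcal B_kD^\dagger$, $k=1,\dots,N$. The entries of the $\mathcal B_k$ are i.i.d.\ in $[-1,1]$ and independent of the data, with mean zero and variance $\kappa^2\sigma^2>0$.
\end{assumption}

Simulating the noise gives $\kappa=1$, and random signs give $\kappa=1/\sigma\ge1$. In \cite{russo} the noise need not be random and the sampling law is left to the user, so our setting is a special case of theirs. Other laws, such as the uniform law on the volume of $\MD$, are not covered here.\vspace{4pt}

\noindent\textbf{Problem statement.} Let $J_K=[I\ K^\top]^\top$, so that $[A\ B]J_K=A+BK$. We call $K$ a \emph{solution} if, for some $P\succ0$,
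\begin{equation}\label{eq:lmi}
\|\Theta_kJ_K\|_P<1,\qquad k=1,\dots,N.
\end{equation}
In the variables $(P^{-1},KP^{-1})$, this is the sampled LMI of \cite{russo}. Let $\mathcal F_T(\lambda)$ be the event that some solution has $\rho(\Theta_0J_K)\ge\lambda$. We seek the values of $N$ for which $\mathcal F_T(1)$ is unlikely. Probabilities refer to the data and the samples together. Limits in $T$ are taken with everything else fixed, including $N$.

\section{Method}
We first reduce the problem to Gaussian matrices. We then study gains computed from samples, and finally gains verified on samples.

\subsection{The Long-Data Limit}
Let $S=\sigma(GG^\top)^{1/2}$, and define $Z_0,\dots,Z_N\in\R^{n\times d}$ by
\begin{equation}\label{eq:Z}
\Theta_k=\hat\Theta+T^{-1/2}SZ_k\Gamma^{-1/2}.
\end{equation}

\begin{lemma}[Gaussian limit]\label{le:clt}
As $T\to\infty$, the tuple $(Z_0,\dots,Z_N)$ converges in law to $(H_0,\kappa H_1,\dots,\kappa H_N)$, where the $H_k$ are independent standard Gaussian matrices.
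\end{lemma}
\begin{proof}
When $D$ has rank $d$,
\[
Z_k=-S^{-1}G\,(T^{-1/2}\mathcal B_kD^\top)\,(DD^\top/T)^{-1}\Gamma^{1/2}.
\]
Jointly in $k$, the matrices $T^{-1/2}\mathcal B_kD^\top$ are sums over $t$ of martingale differences, bounded by a constant times $|z_t|/\sqrt T$. For each $s\in[0,1]$ we have $T^{-1}\sum_{t<sT}|z_t|^2\to s\tr\Gamma$ in probability. Taking $s$ on a fine grid gives $\max_{t<T}|z_t|^2/T\to0$, and hence the conditional Lindeberg condition.

Distinct rows are conditionally uncorrelated. The summed conditional covariance of a row tends to $\sigma^2\Gamma$ for $k=0$, and to $\kappa^2\sigma^2\Gamma$ otherwise. The claim follows from the martingale central limit theorem \cite[Cor.~3.1]{hall}, since $\sigma S^{-1}G$ has orthonormal rows.
\end{proof}

In particular, the lower limit of the probability that $(Z_0,\dots,Z_N)$ lies in an open set is at least the Gaussian measure of that set. We use this repeatedly.

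\subsection{Gains Computed from Samples}
\subsubsection{When every solution is stabilizing}
Whatever the gain, an unstable mode of the true closed loop lies in the kernel of
\[
L_\lambda=[A_0-\lambda I\ \ B_0]\,\Gamma^{1/2}
\]
for some complex $\lambda$ with $|\lambda|\ge1$, once it is expressed in the coordinates $\Gamma^{-1/2}z$. Let $\Pi_\lambda$ be the orthogonal projector onto this kernel, and define
\[
R_0=\sup_{|\lambda|\ge1}\|Z_0\Pi_\lambda\|,\qquad R_N=\min_{a,b}\max_{1\le k\le N}a^\top Z_kb,
\]
where $a\in\R^n$ and $b\in\R^d$ are unit vectors. Both quantities are continuous in $(Z_0,\dots,Z_N)$. The next lemma holds for every $T$.

\begin{lemma}[Deterministic bound]\label{le:det}
If $R_N>0$, then every solution satisfies $\rho(\Theta_0J_K)<\max\{1,R_0/R_N\}$.
\end{lemma}
\begin{proof}
Put $\hat M=\hat\Theta J_K$, $U=T^{-1/2}S$ and $V=\Gamma^{-1/2}J_K$, so that $\Theta_kJ_K=\hat M+UZ_kV$. Fix a real $x\ne0$. Comparing support functions shows that the convex hull of $Z_1Vx,\dots,Z_NVx$ contains the centered ball of radius $R_N|Vx|$. By \eqref{eq:lmi} and convexity, $|\hat Mx+Uv|_P<|x|_P$ whenever $|v|\le R_N|Vx|$. By (F4), there is $\mu\ge0$ with
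\begin{equation}\label{eq:S}
|\hat Mx+Uv|_P^2-|x|_P^2<\mu\,(|v|^2-R_N^2|Vx|^2)
\end{equation}
for all real $(x,v)\ne0$, and hence for all complex $(x,v)\neq0$. The choice $v=0$ gives $\mu R_N^2|Vx|^2<|x|_P^2$.

Now let $\Theta_0J_Kx=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$. Then $L_\lambda Vx=0$, so $v=Z_0Vx$ satisfies $|v|\le R_0|Vx|$. By \eqref{eq:S},
\[
(|\lambda|^2-1)|x|_P^2<\mu(R_0^2-R_N^2)|Vx|^2.
\]
This forces $R_0>R_N$, and then $|\lambda|^2-1<R_0^2/R_N^2-1$.
\end{proof}

The bound $R_0\le\|Z_0\|$ would only give $\sqrt n+\sqrt{n+m}$. The sharp constant requires using the dimension of the kernels.

\begin{lemma}[Error on unstable modes]\label{le:R0}
There is an absolute constant $C$ such that, if $(A_0,B_0)$ is stabilizable and $\delta\in(0,1)$, then with probability at least $1-\delta/2$,
\[
\sup_{|\lambda|\ge1}\|H_0\Pi_\lambda\|<\sqrt n+\sqrt m+C\sqrt{\ln(d/\delta)}.
\]
\end{lemma}
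\begin{proof}
By stabilizability, $L_\lambda$ has rank $n$ for $|\lambda|\ge1$. Fix such a $\lambda$, and let $Q\in\Cx^{d\times m}$ be an orthonormal basis of $\ker L_\lambda$. By the Takagi factorization of the complex symmetric matrix $Q^\top Q$, we can choose this basis so that $Q^\top Q=\diag(c_1,\dots,c_m)$ with $c_j\in[0,1]$. The entries of $Y=H_0Q$ then satisfy
\[
\Ex Y_{ij}\overline{Y_{kl}}=\delta_{ik}\delta_{jl},\qquad \Ex Y_{ij}Y_{kl}=c_j\delta_{ik}\delta_{jl}.
\]
By Wick's formula, $\Ex\tr(Y^*Y)^p$ is a polynomial in the $c_j$ with nonnegative coefficients. It is largest when all $c_j=1$, which is the case of an $n\times m$ standard Gaussian matrix $H$. Therefore $\Ex\|Y\|^{2p}\le m\,\Ex\|H\|^{2p}$ for all $p$. Summing the series of $\cosh$ gives $\Ex e^{t\|Y\|}\le2m\,\Ex e^{t\|H\|}$. By (F1) and Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr(\|H_0\Pi_\lambda\|\ge\sqrt n+\sqrt m+t)\le2me^{-t^2/2}.
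\end{equation}

Next, $\Pi_\lambda=I-L_\lambda^*(L_\lambda L_\lambda^*)^{-1}L_\lambda$. Its $2d^2$ real coordinates lie in $[-1,1]$. They are ratios of polynomials of degree at most $2n$ in $(\mathrm{Re}\,\lambda,\mathrm{Im}\,\lambda)$, with positive denominator $\det(L_\lambda L_\lambda^*)$. Comparing each coordinate with each multiple of $1/(2d^2)$ in $[-1,1]$ amounts to taking the signs of at most $10d^4$ polynomials. Equal sign patterns imply $\|\Pi_\lambda-\Pi_{\lambda'}\|\le1/d$. By (F3), the family of projectors has a $1/d$-net of at most $(80ed^5)^2$ of its members.

Apply \eqref{eq:tail} on this net, and (F1) to $\|H_0\|$. The supremum is at most $\sqrt n+\sqrt m+t+(2\sqrt d+t)/d$, except with probability at most $(2m(80ed^5)^2+1)e^{-t^2/2}$. Take $t$ to be a large constant times $\sqrt{\ln(d/\delta)}$.
\end{proof}

\begin{theorem}[Upper bound]\label{th:upper}
Let Assumptions~\ref{as:noise}--\ref{as:sample} hold, with $(A_0,B_0)$ stabilizable. Let $\delta\in(0,1)$ and $r>1$ satisfy
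\begin{equation}\label{eq:N}
N\bar\Phi(r)\ge4d\ln(12(d+r))+2\ln(2/\delta).
\end{equation}
Then, with probability at least $1-\delta-o(1)$ as $T\to\infty$, every solution satisfies
\[
\rho(\Theta_0J_K)<\max\Big\{1,\frac{\sqrt n+\sqrt m+C\sqrt{\ln(d/\delta)}}{\kappa(r-1)}\Big\}.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{le:clt}--\ref{le:R0}, it suffices to show that $\min_{a,b}\max_{k\ge1}a^\top H_kb>r-1$ with probability at least $1-\delta/2$. Let $\eta=1/(4(d+r))$, and take $\eta$-nets of the two unit spheres, with at most $(3/\eta)^{2d}$ pairs in total.

For a pair $(a,b)$, write $H_k=g_kab^\top+H_k'$ with $g_k=a^\top H_kb$. The two terms are independent, and $\Ex\|H_k'\|^2\le d^2$. Hence the event $\{g_k\ge r,\ \|H_k'\|\le\sqrt2d\}$ has probability at least $\bar\Phi(r)/2$. On it, all unit vectors $a',b'$ within $\eta$ of $a,b$ satisfy
\[
a'^\top H_kb'\ge r(1-\eta^2)-2\sqrt2\,\eta d>r-1.
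\]
The probability that some pair of the net has no such $k$ is at most $(3/\eta)^{2d}e^{-N\bar\Phi(r)/2}$, which is at most $\delta/2$ by \eqref{eq:N}.
\end{proof}

\subsubsection{When some solution is destabilizing}
We build a closed loop with a single critical mode, oriented so that every sample pushes it inwards. Call $\xi\in\R^n\setminus\{0\}$ \emph{admissible} if, for some gain $F$, the matrix $A_0+B_0F$ maps the hyperplane $\xi^\perp$ into itself and is Schur stable on it.

\begin{lemma}[Admissible directions]\label{le:adm}
If $(A_0,B_0)$ is controllable and $\rank B_0\ge2$, then almost every $\xi$ is admissible.
\end{lemma}
\begin{proof}
The set
\[
\mathcal V=\{(A_0-\lambda I)^\top y:\ \lambda\in\Cx,\ y\in\Cx^n,\ B_0^\top y=0\}
\]
is a polynomial image of a complex space of dimension at most $n-1$. It thus lies in the zero set of a nonzero polynomial, and its real points form a null set. Take a real $\xi\notin\mathcal V$ with $\xi^\top B_0\ne0$, and choose $F_0$ with $\xi^\top(A_0+B_0F_0)=0$. Restricting $(A_0+B_0F_0,B_0)$ to states in $\xi^\perp$ and inputs in $\ker\xi^\top B_0$ gives a system on $\xi^\perp$. It suffices to prove that this system is controllable.

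Otherwise, the Hautus test gives $\lambda\in\Cx$ and $y\notin\Cx\xi$ with $y^\top(A_0+B_0F_0-\lambda I)\in\Cx\xi^\top$ and $y^\top B_0\in\Cx\xi^\top B_0$. After subtracting a multiple of $\xi$ from $y$, we have $y\ne0$, $y^\top B_0=0$ and $y^\top(A_0-\lambda I)=s\xi^\top$ for some $s\in\Cx$. The case $s=0$ contradicts controllability, and the case $s\ne0$ contradicts $\xi\notin\mathcal V$.
\end{proof}

\begin{lemma}[Hiding an unstable mode]\label{le:hide}
Let $\xi$ be admissible and $L,\nu>0$. There is $c_0>0$ with the following property. Suppose that $0<c\le c_0$, $1\le\lambda\le1+\nu c$, and $z=(x,u)$ satisfies
\[
|z|\le L,\qquad\Theta_0z=\lambda x,\qquad\eta:=\xi^\top x>0.
\]
Then there are $K$ and $P\succ0$ such that $\lambda$ is an eigenvalue of $\Theta_0J_K$, while
\[
\|(\Theta_0+c\eta E)J_K\|_P\le1-\nu c
\]
for all $E$ with $\|E\|\le L$ and $\xi^\top Ez\le-3\nu$. Moreover, $\eta\|K\|$ is bounded independently of $c,\lambda,z$.
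\end{lemma}
\begin{proof}
Take $F$ from the definition of admissibility. Choose a basis $Y\in\R^{n\times(n-1)}$ of $\xi^\perp$ in which $A_0+B_0F$ has a matrix $M$ with $\|M\|<1$. Set $X=[x\ Y]$, $K=[u\ FY]X^{-1}$ and $P=(XX^\top)^{-1}$. Then $X^{-1}\Theta_0J_KX=\diag(\lambda,M)$, and
\begin{gather*}
X^{-1}(\Theta_0+c\eta E)J_KX=\diag(1,M)+cW,\\
W=\tfrac{\lambda-1}{c}e_1e_1^\top+\eta X^{-1}E\,[z\ \ J_FY].
\end{gather*}
Since $\det X$ is a fixed nonzero multiple of $\eta$, the matrix $\eta X^{-1}$ is a fixed multiple of the adjugate of $X$. It is therefore uniformly bounded, and so are $W$ and $\eta K$. Its first row is $\xi^\top$, so $W_{11}\le-2\nu$.

The top singular value of $\diag(1,M)$ is simple, so the spectral norm is smooth near this matrix, with gradient $e_1e_1^\top$. Hence $\|\diag(1,M)+cW\|=1+cW_{11}+O(c^2)$ uniformly, which is at most $1-\nu c$ for small $c$.
\end{proof}

It matters that $c_0$ does not depend on $\eta$. By making $\eta$ small, we can amplify model errors of size $T^{-1/2}$ to a constant size.

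Let $H$ be an $n\times m$ standard Gaussian matrix, and let $\theta$ be the first coordinate of an independent uniform unit vector in $\R^n$. Define
\[
\zeta=\|H\|\sqrt{1-\theta^2},\qquad p_N=\Ex\big[\Phi(\zeta/\kappa)^N\big].
\]

\begin{theorem}[Lower bound]\label{th:lower}
Let Assumptions~\ref{as:noise}--\ref{as:sample} hold, with $(A_0,B_0)$ controllable and $\rank B_0\ge2$. For every $N$ and $\delta>0$ there is $\bar c>0$ such that
\[
\liminf_{T\to\infty}\Pr(\mathcal F_T(1+\bar c))\ge p_N-\delta.
\]
\end{theorem}
\begin{proof}
Put $E_k=S(Z_k-Z_0)\Gamma^{-1/2}$, so that $\Theta_k=\Theta_0+T^{-1/2}E_k$. Call $(\xi,z)$ a \emph{witness} for $(Z_0,\dots,Z_N)$ if
\[
\Theta_0z=x,\quad\xi^\top x=0,\quad\xi^\top E_kz<0\ \ (1\le k\le N).
\]

\emph{Step 1: finding a witness.} Consider the Gaussian tuple of Lemma~\ref{le:clt}. Let $Q\in\R^{d\times m}$ be an orthonormal basis of $\ker L_1$. Let $s$ be the top singular value of the standard Gaussian matrix $H_0Q$. Choose a top right singular vector $b$ as a function of its Gram matrix, and set $a_0=H_0Qb/s$. By orthogonal invariance, $\pm b$ is uniform, and $a_0$ is uniform and independent of $(s,b)$.

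Set $z=\Gamma^{1/2}Qb$, so that $\Theta_0z=x$. The state parts of the vectors in $\ker[A_0-I\ \ B_0]$ form a space $\mathcal X$ of dimension $m-\dim\ker B_0\ge2$. Thus $x\ne0$ almost surely. Let $a$ be the normalized projection of $a_0$ onto $(S^{-1}x)^\perp$, and let $\xi=S^{-1}a$. Then $\xi^\top x=0$ and
\[
\xi^\top E_kz=\kappa\,a^\top H_kQb-s\,a^\top a_0.
\]
Here $s\,a^\top a_0$ has the law of $\zeta$. Given $H_0$, the variables $a^\top H_kQb$ are i.i.d.\ standard normal. So $(\xi,z)$ is a witness with probability $p_N$.

\emph{Step 2: making it admissible.} Given $z$, the vector $a$ is uniform on the unit sphere of $(S^{-1}x)^\perp$. Since $\dim\mathcal X\ge2$, almost surely $\xi$ is not orthogonal to $\mathcal X$. Equivalently,
\[
\mathcal R(\lambda,\xi)=\begin{bmatrix}A_0-\lambda I&B_0\\ \xi^\top&0\end{bmatrix}
\]
has full row rank at $\lambda=1$. Hence, for $(\lambda,\xi',\eta)$ near $(1,\xi,0)$, the equation
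\begin{equation}\label{eq:ros}
\mathcal R(\lambda,\xi')z'=(0,\eta)
\end{equation}
has a solution $z'$ that tends to $z$ as $(\lambda,\xi',\eta)\to(1,\xi,0)$. Take $\lambda=1$, $\eta=0$, and an admissible $\xi'$ close to $\xi$, using Lemma~\ref{le:adm}. This gives a witness that is admissible and retains the rank property. We rename it $(\xi,z)$.

\emph{Step 3: building the gain.} Choose $\nu>0$, $L>|z|$ and an open neighborhood $\mathcal O$ of the tuple on which $\|E_k\|<L$ and $\xi^\top E_kz<-4\nu$ for all $k$. For all small enough $c,\eta>0$, the solution $z'$ of \eqref{eq:ros} with $\xi'=\xi$ and $\lambda=1+\nu c$ satisfies $|z'|\le L$ and $\xi^\top E_kz'\le-3\nu$ throughout $\mathcal O$.

Fix such a $c\le c_0$, and let $\eta=T^{-1/2}/c$. For large $T$, Lemma~\ref{le:hide} gives a gain with $\rho(\Theta_0J_K)\ge1+\nu c$ that is a solution whenever $(Z_0,\dots,Z_N)\in\mathcal O$. The union of all the sets $\mathcal O$ has Gaussian measure at least $p_N$, so finitely many of them have a union of measure at least $p_N-\delta$. Let $\bar c$ be the smallest of their values $\nu c$, and apply Lemma~\ref{le:clt}.
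\end{proof}

These gains satisfy \eqref{eq:lmi} with a margin independent of $T$, and their norm is $O(\sqrt T)$. Restricting to bounded gains does not remove the problem. Fixing $\eta$ and taking $c=T^{-1/2}/\eta$ in Step 3 gives, with the same probability, solutions that are bounded in $T$ and have $\rho(\Theta_0J_K)>1$.

For each $T$, the gains come from a finite list that does not depend on the data. Returning the first solution in that list, if there is one, is a learning rule to which \cite[Lemma 7]{russo} applies. That lemma is not contradicted, since the returned gain does stabilize most further samples.

\subsubsection{The threshold}\label{sec:threshold}
The two bounds match.

\begin{theorem}[Sharp threshold]\label{th:main}
Fix $\kappa>0$ and $\alpha,\delta\in(0,1)$, and let $\tau$ be given by \eqref{eq:tau}. There is $n_0=n_0(\kappa,\alpha,\delta)$ such that the following holds for all $n\ge n_0$ and all $m$, under Assumptions~\ref{as:noise}--\ref{as:sample}.

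(i) If $(A_0,B_0)$ is stabilizable and $\ln N\ge(1+\alpha)\tau$, then \eqref{eq:lmi} is feasible with probability tending to one, and
\[\limsup_{T\to\infty}\Pr(\mathcal F_T(1))\le\delta.\]

(ii) If $(A_0,B_0)$ is controllable, $\rank B_0\ge2$ and $\ln N\le(1-\alpha)\tau$, then for some $\bar c>0$,
\[\liminf_{T\to\infty}\Pr(\mathcal F_T(1+\bar c))\ge1-\delta.\]
\end{theorem}
\begin{proof}
Below, $o(1)$ refers to $n\to\infty$, uniformly in $m$.

(i) The samples converge in probability to $\Theta_0$, so any fixed stabilizing gain is a solution with probability tending to one. In Theorem~\ref{th:upper}, take
\[
r=1+\big(\sqrt n+\sqrt m+C\sqrt{\ln(d/\delta)}\big)/\kappa.
\]
Since $\tau\ge d/(2\kappa^2)$, we have $\bar\Phi(r)=e^{-(1+o(1))\tau}$, and the right side of \eqref{eq:N} is $e^{o(1)\tau}$. So \eqref{eq:N} holds for large $n$.

(ii) By (F2) and $\Ex\theta^2=1/n$, we have $\zeta\ge(1-\alpha/4)(\sqrt n+\sqrt m)$ with probability $1-o(1)$. On this event, $N\bar\Phi(\zeta/\kappa)\le e^{-\alpha\tau/2}$. Hence $p_N=1-o(1)$, and Theorem~\ref{th:lower} applies with $\delta/2$.
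\end{proof}

For comparison, projecting all the matrices onto the direction of $Z_0$ shows that $\Theta_0$ lies outside the convex hull of the samples with limiting probability at least $\Ex[\Phi(\chi_{nd}/\kappa)^N]$. This tends to one when $\ln N\le(1-\alpha)nd/(2\kappa^2)$. The LMI therefore certifies the true plant long before the samples surround it.

\subsubsection{Other plants and selection rules}
The rule built in Theorem~\ref{th:lower} is tailored to the plant. The next result covers every rule that returns a solution whenever one exists.

\begin{proposition}[Unstabilizable plants]\label{pr:unstab}
Let Assumptions~\ref{as:noise}--\ref{as:sample} hold. Suppose that $\xi^\top A_0=\xi^\top$ and $\xi^\top B_0=0$ for an admissible $\xi$, so that no gain stabilizes the plant. Then
\[
\liminf_{T\to\infty}\Pr(\text{\eqref{eq:lmi} is feasible})\ge\Ex[\Phi(\chi_m/\kappa)^N].
\]
For fixed $\alpha,\kappa>0$, this tends to one as $m\to\infty$ if $\ln N\le(1-\alpha)m/(2\kappa^2)$.
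\end{proposition}
\begin{proof}
The matrix $[A_0-I\ \ B_0]$ maps $\R^d$ into $\xi^\perp$. By admissibility, it maps $\xi^\perp\times\R^m$ onto $\xi^\perp$. So the space $\mathcal W=\{z:\Theta_0z=x,\ \xi^\top x=0\}$ has dimension $m$, and some $\tilde z$ has $\Theta_0\tilde z=\tilde x$ and $\xi^\top\tilde x=1$.

Normalize $|S\xi|=1$, and maximize $\xi^\top SH_0\Gamma^{-1/2}z$ over $z\in\mathcal W$ with $|\Gamma^{-1/2}z|=1$. The maximum has the law of $\chi_m$, so $(\xi,z)$ is a witness with the stated probability. Now repeat Step 3 above with $\lambda=1$ and $z'=z+\eta\tilde z$, and let $\delta\to0$. The last claim follows as in Theorem~\ref{th:main}(ii).
\end{proof}

\noindent\textbf{A natural rule that fails.} Take the controllable plant $A_0=B_0=I_n$ with $n\ge2$, and select a solution that uses as few actuators as possible. Deleting the first input gives a plant as in Proposition~\ref{pr:unstab}, with $\xi=e_1$. Deleting the corresponding column in \eqref{eq:Z} preserves the form of the Gaussian limit, with $\Gamma^{-1}$ replaced by a principal submatrix, and the proof uses nothing else. So, with limiting probability at least $\Ex[\Phi(\chi_{n-1}/\kappa)^N]$, the selected gain has a zero row. The true closed loop $I+K$ then has the eigenvalue $1$.\vspace{4pt}

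\noindent\textbf{Size of the instability.} Asking for a fast decay rate on the samples does not restore soundness either.

\begin{proposition}[Large spectral radius]\label{pr:large}
Let $A_0=0$, $B_0=G=I_n$ and $n\ge2$. Collect one trajectory from $x_0=0$ with i.i.d.\ standard Gaussian inputs, under Assumptions~\ref{as:noise} and~\ref{as:sample}. Let $\varrho,\delta\in(0,1)$. With probability at least $\Pr(\chi_{n-1}>\sqrt n/2)-\delta-o(1)$ as $T\to\infty$, some $(K,P)$ satisfies $\|\Theta_kJ_K\|_P<\varrho$ for $k=1,\dots,N$, and
\[
\rho(\Theta_0J_K)>\frac{\varrho^2\sqrt n}{23\,\kappa\sqrt{\ln(4N/\delta)}}.
\]
\end{proposition}
\begin{proof}
Here $\Gamma=\diag((1+\sigma^2)I,I)$ and $S=\sigma I$. Write $Z_k\Gamma^{-1/2}=[U_k\ V_k]$ and $\hat\Theta=[\hat A\ \hat B]$. Let $\xi$ be the normalized projection of $V_0e_1$ onto $e_1^\perp$. Set
\[
c=\frac{\varrho^2}{4\kappa\sqrt{2\ln(4N/\delta)}},\qquad h=\frac{c\sqrt T}{\sigma},
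\]
and $K=\hat B^{-1}(he_1\xi^\top-\hat A)$. Use the basis formed by $\xi/h$, $e_1$ and an orthonormal basis of their orthogonal complement. Since $\hat A$ and $\hat B-I$ tend to zero in probability, the matrix of $\Theta_kJ_K$, for $0\le k\le N$, is
\[
\begin{bmatrix}a_k&b_k&*\\1&0&0\\0&0&0\end{bmatrix},\quad a_k=c\,\xi^\top V_ke_1,\quad b_k=c\,\xi^\top U_ke_1,
\]
up to a term that vanishes in probability. The block $*$ is bounded in probability.

In the Gaussian limit, $|a_k|,|b_k|<\varrho^2/4$ for all $k\ge1$, except with probability at most $\delta$. Scaling the second coordinate by $\varrho/2$ then makes the norm of each leading $2\times2$ block at most $3\varrho/4$. Scaling the remaining coordinates makes the blocks $*$ as small as we like, which gives $P$. For $k=0$, the rank is at most two and the trace $a_0$ has the law of $c\chi_{n-1}$. The spectral radius is thus at least $a_0/2$. All the required inequalities are strict, so Lemma~\ref{le:clt} applies.
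\end{proof}

For $N\ge d^2$ and large $d$, we can take $r=\sqrt{(\ln N)/2}$ in Theorem~\ref{th:upper}. So, for fixed $\kappa,\varrho,\delta$ and polynomial sample sizes $N\ge d^2$, the worst true spectral radius of this plant is of exact order $\sqrt{n/\ln n}$.

\subsection{Gains Verified on Samples}
The test of \cite[Lemma 6]{russo} accepts a given $K$ if $\rho(\Theta_kJ_K)<1$ for all $k\ge1$. One might expect it to be sound when $K$ is independent of the data. However, the true plant can lie in a thin unstable layer that almost all samples miss.

\begin{theorem}[The spectral-radius test]\label{th:spectral}
Let Assumptions~\ref{as:noise}--\ref{as:sample} hold, with $(A_0,B_0)$ controllable and $\rank B_0\ge4$. There is a deterministic convergent sequence of gains $K_T$ such that $\rho(\Theta_0J_{K_T})>1$ for every $T$, and yet, for every fixed $N$,
\[
\lim_{T\to\infty}\Pr\big(\rho(\Theta_kJ_{K_T})<1,\ k=1,\dots,N\big)=1.
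\]
\end{theorem}
\begin{proof}
Let $f(s)=(s^2+1)(s^2+s+1)$ and $g(s)=2s^2+s+2$. We have $f'(i)=-2$, $f''(i)=-8+6i$, $g(i)=i$ and $g'(i)=1+4i$. Hence, for small real $t$, the root of $f+tg$ near $i$ is
\begin{equation}\label{eq:root}
i+\tfrac i2t-(\tfrac12+\tfrac i8)t^2+O(t^3).
\end{equation}
Its real part is negative for both signs of $t$. The companion matrices of $f+tg$ and $f$ differ by $te_4v^\top$, where $v=-(2,1,2,0)$ is orthogonal to $e_4$. A change of basis therefore gives $\Omega\in\R^{4\times4}$ with
\[
\det(sI-\Omega-te_4e_1^\top)=f(s)+tg(s).
\]

In Brunovsk\'y form, the plant consists of $\rank B_0$ decoupled single-input chains. Place one pole at $1$ in four of them, and all other poles at $0$. This gives a gain $\bar K$ and state coordinates in which $\Theta_0J_{\bar K}=\diag(I_4,M)$, with $M$ nilpotent. By controllability, the first four rows $B_1$ of $B_0$ are independent. Set
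\begin{gather*}
\epsilon=T^{-1/24},\qquad\Lambda=\diag(\epsilon^2,1,1,\epsilon^{-2}),\\
F=\epsilon^7\Lambda^{-1}\Omega\Lambda,\qquad K_T=\bar K+B_1^\dagger F[I_4\ \ 0].
\end{gather*}
Then $F=O(\epsilon^3)$, so $K_T\to\bar K$. The matrix $\Theta_0J_{K_T}$ is block lower triangular with diagonal blocks $I+F$ and $M$. It has the unstable eigenvalues $1\pm i\epsilon^7$.

For a sample, write $\Theta_kJ_{K_T}=\Theta_0J_{K_T}+\epsilon^{12}E$. By Lemma~\ref{le:clt}, $E$ converges in law to a nondegenerate Gaussian matrix. So it suffices to prove stability for small $\epsilon$, uniformly over $\|E\|\le L$ and $|E_{41}|\ge1/L$, for each fixed $L$.

The sampled closed loop is $\diag(I_4,M)+O(\epsilon^3)$. Thus $n-4$ of its eigenvalues tend to zero, and the invariant subspace of the other four is the graph of an $O(\epsilon^3)$ map over the first four coordinates. In those coordinates, it acts on this subspace as $I+F+\epsilon^{12}E'$, where $E'$ is the leading $4\times4$ block of $E$ up to $O(\epsilon^3)$. Now
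\[
\Lambda(F+\epsilon^{12}E')\Lambda^{-1}=\epsilon^7\big(\Omega+\epsilon E_{41}e_4e_1^\top+O(\epsilon^3)\big).
\]
The eigenvalues of $\Omega$ are simple. By \eqref{eq:root}, two eigenvalues $\mu$ of the matrix in parentheses have real part $-\epsilon^2E_{41}^2/2+O(\epsilon^3)$. The other two have real part near $-1/2$. In all cases,
\[
|1+\epsilon^7\mu|^2=1+\epsilon^7(2\,\mathrm{Re}\,\mu+\epsilon^7|\mu|^2)<1
\]
for small $\epsilon$.
\end{proof}

\noindent\textbf{A sound test.} Theorem~\ref{th:lower} exploits the dependence of $(K,P)$ on the data, and Theorem~\ref{th:spectral} exploits the nonconvexity of the stable set. Both can be removed. Compute $(K,P)$ from a first experiment, by any method. Then build $\MD$ from an independent second experiment, and accept if its samples satisfy \eqref{eq:lmi} with this same $P$.

\begin{proposition}[Lyapunov test on fresh data]\label{pr:holdout}
Let Assumptions~\ref{as:noise}--\ref{as:sample} hold for the second experiment, with $\kappa\ge1$. Then
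\[
\limsup_{T\to\infty}\ \sup_{K,P}\ \Pr\big((K,P)\text{ is accepted}\big)\le\frac1{N+1},
\]
where the supremum is over all pairs with $\|\Theta_0J_K\|_P\ge1$.
\end{proposition}
\begin{proof}
Choose $x$ with $|x|_P=1$ such that $y=\Theta_0J_Kx$ has $|y|_P\ge1$. Let $\xi=Py/|y|_P$. Acceptance implies $\xi^\top\Theta_kJ_Kx<1\le\xi^\top\Theta_0J_Kx$ for all $k\ge1$. By \eqref{eq:Z}, this gives $a^\top Z_kb<a^\top Z_0b$, for unit vectors $a,b$ that do not depend on the second experiment.

Along any subsequence on which $(a,b)$ converges, Lemma~\ref{le:clt} shows that the probability of these inequalities tends to $\Ex[\Phi(g/\kappa)^N]$, with $g$ standard normal. For $\kappa=1$ this equals $1/(N+1)$. It is nonincreasing in $\kappa$, because $g$ is symmetric and $p^N+(1-p)^N$ is nondecreasing in $|p-1/2|$.
\end{proof}

Random signs ensure $\kappa\ge1$ without knowledge of $\sigma$.

\section{Numerical example}
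The numbers below are evaluations of our bounds, not simulations. Take $n=m=50$ and $\kappa=1$. With accuracy $10^{-2}$ and confidence parameter $10^{-5}$, the bound of \cite[Lemma 7]{russo} asks for about $4.0\cdot10^8$ samples.

Let $a$ be the normalized first column of the matrix $H$ in the definition of $\zeta$. Then $\|H\|\ge|H^\top a|$, and the latter has the law of $\chi_{99}$. The Chernoff bound gives $\Pr(\chi_{99}^2\le62)<0.01$, and the spherical cap bound gives $\Pr(\theta^2\ge0.2)\le2e^{-5}<0.014$. Outside these events, $\zeta>7$. Since $\bar\Phi(7)<1.3\cdot10^{-12}$, we obtain $p_N>0.97$ for all $N\le10^9$.

So, for every controllable plant of this size with $\rank B_0\ge2$, and every sufficiently long experiment, the LMI with the prescribed number of samples has a destabilizing solution with probability above $0.97$. The test on fresh data, with $N=99$, accepts a destabilizing gain with limiting probability at most $0.01$.

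\section{Conclusion}
We asked what samples from a data-driven matrix zonotope certify about the plant that generated the data. For i.i.d.\ zero-mean factors, long stationary experiments, and large controllable plants with $\rank B_0\ge2$, all solutions of the sampled LMI become stabilizing at $\ln N\sim(\sqrt n+\sqrt m)^2/(2\kappa^2)$. Testing spectral radii alone can fail for every fixed $N$, whereas testing the Lyapunov inequality on fresh data needs a number of samples independent of the dimension. We have not quantified how large $T$ must be for these limits to set in. For $\rank B_0=1$ our upper bound applies, but the exact threshold remains open.

\end{document}
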